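# On the Probability of Learning Regular Languages by Collecting Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-based learner that collects cases must accept or reject each example on arrival, and it may never delete a stored case. Globig, Jantke, Lange, and Sakakibara proved that such a learner cannot identify all finite and co-finite languages from informant unless it changes its similarity measure. We determine how far randomization overcomes this limitation when the informant is chosen independently of the learner's coin tosses.

With a fixed computable similarity measure, every indexable class is learnable with probability 1/2. We show that this cannot be improved: no fixed measure allows a higher probability for the finite and co-finite languages. If the measure itself is drawn at random before learning starts, no probability above 2/3 is achievable for these languages. Conversely, a measure computed from an infinite tape of random bits allows every probability below 2/3 for each indexable class in which finiteness and co-finiteness are decidable. For the regular languages and for containment decision lists, the suprema of the achievable probabilities in the two models are therefore exactly 1/2 and 2/3.

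## 1 Introduction

In case-based learning, a hypothesis consists of finitely many labeled examples and a similarity measure. An unknown object receives the label of the stored example most similar to it. This paradigm was formalized within Gold's model of learning in the limit [Gol67] by Jantke [Jan92]. It was applied to indexable classes of languages in [GL94] and [SJL94], whose results are combined and extended by Globig, Jantke, Lange, and Sakakibara [GJLS97].

Two restrictions are central to [GJLS97]. A learner may be required to keep one similarity measure throughout. It may also be required to *collect* cases, i.e., to decide once and for all whether to store the example just presented. Every indexable class is learnable from informant under either restriction alone. Under both together, no class containing the finite and the co-finite languages is learnable (cf. [GJLS97], Theorem 7). That paper regains learnability by allowing the measure to be tuned.

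We keep both restrictions and ask how likely a randomized learner is to succeed. The argument of [GJLS97] does not settle this. It waits until the learner has converged, and then exhibits two continuations of the data on one of which the learner fails. A randomized learner, however, may let only some of its runs converge and keep others in reserve. Moreover, a run that has missed an important case may repair the damage by storing later ones. The question is whether damaged runs can be restored as fast as the informant uses them up.

The answer depends on whether the similarity measure is part of the random choice.

1. **Fixed measure.** One coin toss suffices to learn any indexable class with probability $1/2$ (Theorem 3). No fixed measure allows the finite and co-finite languages to be learned with a higher probability (Theorem 4).
2. **Random measure.** If the measure is drawn at the start and never changed, the finite and co-finite languages cannot be learned with probability above $2/3$ (Theorem 5). Every probability below $2/3$ is achievable for every indexable class with decidable finiteness and co-finiteness, using a measure computed from an infinite tape of random bits (Theorem 6).

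In both models the informant is arbitrary, but does not depend on the coin tosses. The two negative results hold even for non-computable learners and measures.

Probabilistic inductive inference is well studied (cf. [Pit89] and, for indexable classes, [Mey97]). The numbers $1/2$ and $2/3$ occur there as probabilities above which randomization can be eliminated, for learning functions and for learning languages from text, respectively. Those results do not address our question. Every indexable class is deterministically identifiable from informant, and our obstacle lies solely in the irrevocable choice of cases. We know of no earlier probabilistic analysis of this model.

We borrow three ideas. Lemma 2 is a probabilistic form of the locking sequence argument of [BB75]. Theorem 3 is a simple application of the representative cases from Theorem 2 of [GJLS97]. The proof of Theorem 4 uses indiscernible sequences obtained from Ramsey's theorem (cf. [Ram30] and [EM56]).

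Section 2 fixes the model. Sections 3 and 4 treat fixed and random measures, respectively. Section 5 applies the results to regular languages and containment decision lists, and Section 6 states what remains open.

## 2 Preliminaries

We identify the strings over a finite alphabet with the natural numbers $\mathbb N$ via an effective bijection. For a language $L\subseteq\mathbb N$ we write $L^1=L$ and $L^0=\mathbb N\setminus L$. A class of non-empty languages is **indexable** if it has an enumeration $(L_j)_{j\in\mathbb N}$ with uniformly decidable membership. By $\mathcal C_{fc}$ we denote the class of all non-empty finite languages and all co-finite languages.

A **$d$-case** is a pair $(w,d)$ with $w\in\mathbb N$ and $d\in\{0,1\}$. It is positive if $d=1$ and negative otherwise. An **informant** for $L$ is an infinite sequence containing exactly the cases $(w,d)$ with $w\in L^d$. A **segment** is a finite initial part of an informant. For a segment $\alpha$, let $\operatorname{dom}(\alpha)$ be the set of its strings and $\alpha^+$ the set of its positive strings.

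A **similarity measure** is a function $\sigma:\mathbb N\times\mathbb N\to[0,1]$, and a **case base** $CB$ is a finite set of cases. We use the standard semantics of [GJLS97], in the following form. Every case base is thought to contain a dummy negative string $\bot$ with $\sigma(\bot,u)=0$ for all $u$. We say that $a$ **beats $b$ at $u$** if $\sigma(a,u)>\sigma(b,u)$. A **witness** for $u$ is a stored positive string that beats every stored negative string at $u$. The language $L(CB,\sigma)$ consists of the strings that have a witness.

**Definition 1.** A **collector** is a map $M$ from segments to case bases such that $M$ maps the empty segment to $\emptyset$, and
$$M(\alpha)\subseteq M(\alpha\cdot c)\subseteq M(\alpha)\cup\{c\}$$
whenever the segment $\alpha\cdot c$ extends $\alpha$ by one case $c$. A **run** is a pair $(\sigma,M)$. It **succeeds** on an informant for $L$ if its case bases converge to some $CB$ with $L(CB,\sigma)=L$.

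For computable $M$ and computable rational-valued $\sigma$, success on all informants for a class is learning by collecting cases with respect to $\{\sigma\}$ in the sense of [GJLS97].

**Definition 2.** A **probabilistic learner** is a family of runs $(\sigma_\omega,M_\omega)$ indexed by a probability space, where all values $\sigma_\omega(w,u)$ and $M_\omega(\alpha)$ are measurable in $\omega$. It **learns $\mathcal C$ with probability $p$** if, for every $L\in\mathcal C$ and every informant for $L$, the run succeeds with probability at least $p$.

The learner has a **fixed measure** if $\sigma_\omega$ does not depend on $\omega$. It is **effective** if $\omega$ is an infinite sequence of fair coin tosses, $\sigma_\omega$ is rational-valued, and $\sigma_\omega$ and $M_\omega$ are computed by algorithms that read $\omega$ and halt with probability one.

Note that no run ever changes its measure. We frequently use the following **monotonicity** of the semantics: storing a $d$-case never changes the classification of a string from $d$ to $1-d$. A run is called **$d$-safe** at $\alpha$ if its hypothesis at $\alpha$ classifies all $d$-cases of $\alpha$ correctly. Monotonicity immediately yields:

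**Lemma 1.** *If a run succeeds on an informant that extends $\alpha$ by $(1-d)$-cases only, then it is $d$-safe at $\alpha$.*

In the next lemma and in the proofs of Theorems 4 and 5, all segments and informants are repetition free.

**Lemma 2.** *Let a probabilistic learner learn $L$ with probability $p$, let $\alpha$ be a segment consistent with $L$, and let $\varepsilon>0$. Then $\alpha$ has an extension $\beta$ consistent with $L$ such that every extension $\gamma$ of $\beta$ consistent with $L$ satisfies*
$$\Pr\big[M(\gamma)=M(\beta)\ \text{ and }\ L(M(\beta),\sigma)=L\big]\ge p-\varepsilon .$$

*Proof.* Suppose not. Let $\beta_0=\alpha$, and let $\gamma_n$ be an extension of $\beta_n$ that is consistent with $L$ and violates the inequality. Obtain $\beta_{n+1}$ by appending to $\gamma_n$ the least missing string with its correct label. This defines an informant for $L$.

Consider the event that the hypothesis at $\beta_n$ is correct and never changes afterwards. Its probability is less than $p-\varepsilon$. These events increase with $n$, and their union is the event of success. Hence success has probability at most $p-\varepsilon$, a contradiction. $\square$

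## 3 Probabilistic Learning with a Fixed Similarity Measure

We begin with the easy direction. A learner may guess which label will occur on infinitely many strings, and protect the other one.

**Theorem 3.** *For every indexable class $\mathcal C$ there are a computable similarity measure $\sigma$ and computable collectors $M_0,M_1$ such that $(\sigma,M_d)$ succeeds on every informant for every $L\in\mathcal C$ with $L^{1-d}$ infinite. Hence $\mathcal C$ is learnable with probability $1/2$ by an effective learner with a fixed measure.*

*Proof.* Let $(L_j)_{j\in\mathbb N}$ enumerate $\mathcal C$, and put $R_{2\langle j,z\rangle+b}=L_j^b$ for $j,z\in\mathbb N$ and $b\in\{0,1\}$, where $\langle\cdot,\cdot\rangle$ is a computable pairing bijection. Let $r(w)$ be the least $k\le w$ such that $w\in R_k$ and $k$ is not among $r(0),\dots,r(w-1)$. If there is no such $k$, then $r(w)$ is undefined. Every $k$ with $R_k$ infinite is a value of $r$, since otherwise infinitely many strings would receive distinct values below $k$.

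Call $w$ a *representative of $j$* if $r(w)=2\langle j,z\rangle+b$ for some $z$ and $b$. Every infinite set $L_j^b$ thus contains infinitely many representatives of $j$. Define
$$\sigma(w,u)=\begin{cases}1,&\text{if }u=w,\\ \frac{w+1}{w+2},&\text{if }u\ne w,\ r(w)\text{ is defined, and }u\in R_{r(w)},\\ 0,&\text{otherwise.}\end{cases}$$

A stored representative of $j$ is *leading* if it is larger than every stored string that is not a representative of $j$. Suppose a case base consistent with $L_j$ contains a leading representative of $j$ with label $b$. Then it classifies all of $L_j^b$ correctly, because each stored $(1-b)$-case is either smaller than that representative or has similarity $0$ on $L_j^b$.

On receiving its $n$-th case $(w,b)$, the collector $M_d$ looks for the least $j\le n$ such that $L_j$ is consistent with all $n$ cases. It stores $(w,b)$ if one of the following holds.

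- (i) $b=d$, and its current hypothesis misclassifies $w$.
- (ii) The index $j$ exists, $w$ is a representative of $j$ larger than all stored strings, and no leading representative of $j$ with label $b$ is stored.

Stored strings are classified correctly. A $(1-d)$-case stored by (ii) has similarity $0$ to all $d$-cases presented before it. Hence $M_d$ is always $d$-safe.

Now let $L^{1-d}$ be infinite, and consider the time after $j$ has stabilized on an index of $L$. If $L^d$ is finite, (i) applies only finitely often. If $L^d$ is infinite, the case base at some time contains a leading representative with label $d$. From then on $L^d$ is classified correctly, since all $(1-d)$-cases stored later are representatives of $j$. So again (i) applies only finitely often.

After the last application of (i), leading representatives remain leading, and (ii) applies at most once for each label. Thus $M_d$ converges, and its final case base contains a leading representative with label $1-d$. This makes it correct on $L^{1-d}$, and $d$-safety makes it correct on $L^d$.

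Since $L^0$ or $L^1$ is infinite, choosing $d$ by a coin toss gives probability $1/2$. $\square$

Our first main result says that no use of randomness does better than this single coin toss.

**Theorem 4.** *If a probabilistic learner with a fixed measure learns $\mathcal C_{fc}$ with probability $p$, then $p\le1/2$.*

*Proof.* We extend the data in rounds. Each round makes the learner converge on a finite language and then presents alternating positive and negative cases. These are taken from a set on which $\sigma$ behaves so uniformly that missed positive cases can rarely be repaired. If $p>1/2$, the probability of an unrepaired error will grow beyond $1$.

**A uniform set of strings.** A *comparison* is a statement "$a$ beats $b$ at $c$". We allow an extra symbol $\infty$ in any of its three positions. There are countably many comparisons. By diagonalization, there is an infinite set $Y\subseteq\mathbb N$ such that each of them has the same truth value for almost all $y\in Y$ substituted for $\infty$. We give the comparison this truth value.

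Write $a\succ b$ if $a$ beats $b$ at $\infty$. On every finite subset of $\mathbb N\cup\{\bot\}$, this is the order given by the numbers $\sigma(\cdot,y)$ for large $y\in Y$. Call $b$ *light* if infinitely many strings $a$ satisfy $a\succ b$, and *heavy* otherwise. The sets $\{a\mid a\succ b\}$ with $b$ light form a countable chain of infinite sets. Hence some infinite set is almost contained in each of them.

Call $T\subseteq\mathbb N$ *indiscernible over* a finite set $D$ disjoint from $T$ if the following holds. A comparison with entries from $T\cup D\cup\{\bot,\infty\}$ keeps its truth value whenever its entries from $T$ are replaced by elements of $T$ in an order-preserving way.

Ramsey's theorem states that every finite coloring of the $k$-element subsets of an infinite set is constant on the $k$-element subsets of some infinite subset. Apply it successively to the countably many forms of comparison with fixed parameters, starting from the infinite set just found, and diagonalize. We obtain an infinite set $H$ such that, for every finite $D\subseteq\mathbb N$, some tail $T$ of $H$ satisfies:

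- (T1) $T$ lies above $D$ and is indiscernible over $D$.
- (T2) $h\succ b$ for all $h\in T$ and all light $b\in D\cup\{\bot\}$.

The elements of the largest such tail are called *fresh for $D$*. They are also fresh for every subset of $D$. After discarding finitely many elements, all of $H$ is fresh for $\emptyset$.

Let $b\in\mathbb N\cup\{\bot\}$, and consider the pairs $h<h'$ that are fresh for $\{b\}\setminus\{\bot\}$. By (T1), either $h'$ beats $b$ at $h$ for all these pairs, or for none. In the latter case we call $b$ *blocking*.

**Stuck runs.** A run is *open* at a segment if none of its stored negative strings is blocking. It is *light* if all of them are light. Here, as always, $\bot$ counts as stored. The *status* of a run records which of these two properties it has. Neither can be regained once lost, so the status changes at most twice as the data grow.

Call a segment $\alpha$ *admissible* if $\emptyset\ne\alpha^+\subseteq H$. A run is *stuck* at $\alpha$ if it misclassifies some $x\in\alpha^+$ and, in addition,

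- it is open, or
- it stores a negative string $b$ such that no $h\in H$ with $h>x$ beats $b$ at $x$.

Let $Z(\alpha)$ be the event of being stuck at $\alpha$. Let $\Delta(\alpha,\alpha')$ be the event that the statuses at $\alpha$ and at $\alpha'$ differ. Fix $\varepsilon>0$. We show that every admissible $\alpha$ has an admissible extension $\alpha'$ with
$$\Pr[Z(\alpha')]\ \ge\ \Pr[Z(\alpha)]+2p-1-2\varepsilon-\Pr[\Delta(\alpha,\alpha')].\tag{1}$$

**One round.** Apply Lemma 2 to $\alpha$ and the finite language $\alpha^+$, obtaining $\beta$. As there are no repetitions, $\beta$ adds only negative cases. Extend $\beta$ to $\beta'$ by presenting as negative every unseen string $a$ such that $a\succ b$ for some heavy $b\in\operatorname{dom}(\beta)\cup\{\bot\}$. There are only finitely many of these. Put $D=\operatorname{dom}(\beta')$.

Take $n\ge1/\varepsilon$, and choose a list
$$v_0<u_1<v_1<\dots<u_n<v_n<g$$
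in which each member is fresh for $D$ together with its predecessors. Then choose $y\in Y$, $y>g$, so large that all comparisons among $D$, the list, $\bot$, and $\infty$ keep their truth values when $\infty$ is replaced by $y$. For $1\le k\le n$ set
$$\begin{aligned}\gamma&=\beta'\cdot(y,0)(g,0)(v_0,0),\\ \delta_k&=\gamma\cdot(u_1,1)(v_1,0)\cdots(u_{k-1},1)(v_{k-1},0)(u_k,1),\\ \delta'_k&=\delta_k\cdot(v_k,0).\end{aligned}$$

**Observation.** If neither $u_k$ nor $g$ is stored at $\delta_k$, they are classified alike.

Indeed, every stored string is $\bot$, $y$, a member of $D$, or a predecessor of $u_k$ in the list. By (T1) and the choice of $y$, any two of these compare in the same way at $u_k$ as at $g$.

Let $X_k$ be the event that the run is stuck at $\alpha$, is $0$-safe at $\delta_k$, and is both open and $1$-safe at $\delta'_k$.

**Claim 1.** The events $X_1,\dots,X_n$ are pairwise disjoint.

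Consider a run in $X_k$, and let $x\in\alpha^+$ be misclassified at $\alpha$. No member of $\alpha^+$ is a witness for $x$ at $\alpha$, and so none is at any later time. By monotonicity the run is $1$-safe at $\delta_k$, and hence correct on all of $\delta_k$. Therefore some $u_j$ with $j\le k$ is a witness for $x$ at $\delta_k$. We first show:

$(*)$ If $u_j$ is a witness for $x$ at $\delta_k$, then every $v_i$ with $i<j$ is stored.

Suppose that $v_i$ is not stored, and let $b$ be any negative string stored at $\delta_k$. If $b=\bot$ or $b<v_i$, then $v_i$ and $u_j$ are fresh for $\{b\}\setminus\{\bot\}$. Since $b$ is not blocking, $u_j$ beats $b$ at $v_i$. Otherwise $b$ is $y$ or a list member above $v_i$. We know that $u_j$ beats $b$ at $x$, and both $x$ and $v_i$ are elements of $H$ below $u_j$ and $b$. By indiscernibility over $\emptyset$, with $\infty$ in place of $y$, it follows that $u_j$ beats $b$ at $v_i$, too. Thus $u_j$ is a witness for $v_i$. This contradicts $0$-safety and proves $(*)$.

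Indiscernibility over $\emptyset$ leaves two possibilities.

*Case 1.* For no $h<h'<h''$ in $H$ does $h''$ beat $h'$ at $h$.

By $(*)$, $v_0$ is stored. But $u_j$ does not beat $v_0$ at $x$, so it is not a witness. Hence $X_k$ is empty.

*Case 2.* For all $h<h'<h''$ in $H$, $h''$ beats $h'$ at $h$.

Then $g$ beats $u_j$ at $x$, so $g$ is not stored. As $u_k$ and $g$ are classified differently, the observation shows that $u_k$ is stored. Since $u_k$ equals $u_j$ or beats it at $x$, it is itself a witness for $x$. By $(*)$, each $v_i$ with $1\le i<k$ is stored. Now $v_i$ beats $u_1,\dots,u_i$ at $x$, and so $x$ is misclassified at $\delta'_i$. The run therefore belongs to no $X_i$ with $i<k$. This proves Claim 1.

Choose $k$ with $\Pr[X_k]\le\varepsilon$, and put $\alpha'=\delta'_k$. Let $E$ be the event that $M(\gamma)=M(\beta)$ and that this case base represents $\alpha^+$. Let $S$ be the event of success on the informant that continues $\delta_k$ with all remaining strings, in increasing order, as positive cases. This informant describes a co-finite language.

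We have $\Pr[E]\ge p-\varepsilon$ and $\Pr[S]\ge p$. By Lemma 1, the runs in $S$ are $0$-safe at $\delta_k$. By monotonicity, $E$ and $Z(\alpha)$ are disjoint.

**Claim 2.** Every run in $S\cap(E\cup Z(\alpha))$ that is not in $X_k\cup\Delta(\alpha,\alpha')$ is stuck at $\alpha'$.

*Case 1.* The run is in $Z(\alpha)$.

If it is open at $\alpha$, it is open at $\alpha'$. Since it is not in $X_k$, it is not $1$-safe at $\alpha'$, and so it is stuck. If it is not open at $\alpha$, take $x$ and $b$ from the second alternative in the definition of being stuck. No $u_j$ beats $b$ at $x$. Hence $x$ remains misclassified, and the run remains stuck.

*Case 2.* The run is in $E$.

We first show that it is light at $\beta$. Let $b$ be $\succ$-maximal among its negative strings stored at $\beta$. On the informant defining $S$, its final hypothesis accepts almost all of $Y$. So its final case base contains a positive string $a\succ b$. If $a$ were stored at $\beta$, the hypothesis at $\beta$ would accept almost all of $Y$, whereas it is finite. Nothing is stored between $\beta$ and $\gamma$, and thus $a\notin D$. By the construction of $\beta'$, $b$ is light. By the maximality of $b$, so are all negative strings stored at $\beta$.

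The run is therefore light at $\alpha$. As its status does not change, it is light at $\alpha'$.

The run stores neither $y$ nor $g$. If it stored $u_k$, then (T2) and the choice of $y$ would make $u_k$ a witness for $y$ at $\delta_k$, contradicting $0$-safety. So $u_k$ is not stored. By the observation, $u_k$ is classified like $g$, i.e., as negative. This remains so at $\alpha'$.

If the run is open at $\alpha'$, it is stuck. Otherwise it already stored a blocking negative string $b$ at $\alpha$. Since $u_k$ is fresh for $D$, no $h\in H$ with $h>u_k$ beats $b$ at $u_k$. Again the run is stuck, and Claim 2 is proved.

By Claim 2,
$$\Pr[Z(\alpha')]\ge\Pr[S]+\Pr[E]+\Pr[Z(\alpha)]-1-\Pr[X_k]-\Pr[\Delta(\alpha,\alpha')],$$
which gives (1).

Finally, start with a single positive case from $H$ and perform $m$ rounds. Each run changes its status at most twice, so the probabilities of the events $\Delta$ sum to at most $2$. Adding up (1), we obtain $1\ge m(2p-1-2\varepsilon)-2$. Since $m$ and $\varepsilon$ are arbitrary, $p\le1/2$. $\square$

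In particular, for any finite team of collectors sharing one measure, there is an informant for a language in $\mathcal C_{fc}$ on which at most half of them succeed.

## 4 Probabilistic Learning with a Random Similarity Measure

The set $H$ above depends on $\sigma$. If $\sigma$ is random, the informant can no longer select strings by their similarity values. Nevertheless, a weaker bound survives. The reason is that a sparse random set of negative cases can hardly ever be represented exactly by a run that has converged to $\mathbb N$.

**Theorem 5.** *If a probabilistic learner learns $\mathcal C_{fc}$ with probability $p$, then $p\le2/3$.*

*Proof.* Let $0<\varepsilon\le1/2$. Apply Lemma 2 to the language $\mathbb N$ and the segment consisting of the case $(0,1)$, obtaining $\beta$. For a given run, let $t(u)$ be the largest value $\sigma(w,u)$ with $w$ stored at $\beta$. For $v\notin\operatorname{dom}(\beta)$ put
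$$K(v)=\{v\}\cup\{u\notin\operatorname{dom}(\beta)\mid\sigma(v,u)\ge t(u)\}.$$
Call $v$ *active* if $|K(v)|\ge2$.

By continuity of probability, we can successively choose $n_0<n_1<n_2$ above $\operatorname{dom}(\beta)$ such that, with $I=[n_0,n_1)$, each of the following holds with probability at least $1-\varepsilon$.

- (a) If there are only finitely many active strings, all of them are below $n_0$.
- (b) If there are infinitely many active strings, at least $\varepsilon^{-2}$ of them lie in $I$.
- (c) For every $v\in I$, the set $K(v)$ is contained in $I$ or meets $[0,n_2)\setminus I$.

Call a run *typical* if it satisfies all three conditions.

For $G\subseteq I$, let $\gamma_G$ extend $\beta$ by all unseen strings of $[0,n_2)\setminus G$ as positive cases. Let $\delta_G$ extend $\gamma_G$ by the strings of $G$ as negative cases. Let $E_G$ be the event of Lemma 2 for $\gamma_G$. For $d\in\{0,1\}$, let $S_G^d$ be the event of success when $\delta_G$ is continued by all strings from $n_2$ on with label $d$. Both continuations describe languages in $\mathcal C_{fc}$, and so
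$$\Pr[E_G\cap S_G^0\cap S_G^1]\ge3p-2-\varepsilon.\tag{2}$$

**Claim.** A typical run in $E_G\cap S^0_G\cap S^1_G$ has at least $\varepsilon^{-2}$ active strings in $I$, and it satisfies:

$(\dagger)$ Every active $g\in G$ lies in $K(v)$ for some active $v\in I$ with $K(v)\subseteq G$.

On the informant defining $S_G^0$, the run stores no positive case after $\beta$. We have $t(u)>0$ for all $u$, yet the final hypothesis rejects all $u\ge n_2$. Hence finitely many sets $K(v)$ with $v\ge n_0$ cover $[n_2,\infty)$. One of these $v$ is active, and (a) and (b) give the first assertion.

By Lemma 1, the run is correct on all of $\delta_G$. So each $g\in G$ lies in $K(v)$ for some stored $v\in G$. If $g$ is active, then so is $v$. The set $K(v)$ contains no positive string of $\delta_G$, i.e., no element of $[0,n_2)\setminus G$. By (c), $K(v)\subseteq G$. This proves the claim.

Now let $G$ contain each element of $I$ independently with probability $\varepsilon$. Fix a run with $m\ge\varepsilon^{-2}$ active strings in $I$. Let $A$ be the number of active strings in $G$. Let $W$ be the sum of $|K(v)|$ over all active $v\in I$ with $K(v)\subseteq G$. Then $(\dagger)$ implies $A\le W$.

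By Chebyshev's inequality, $A<\varepsilon m/2$ has probability at most $4/(\varepsilon m)\le4\varepsilon$. On the other hand,
$$\mathbb E[W]\le m\cdot\max_{k\ge2}k\varepsilon^k=2\varepsilon^2m,$$
and so $W\ge\varepsilon m/2$ has probability at most $4\varepsilon$ by Markov's inequality. Thus $(\dagger)$ has probability at most $8\varepsilon$.

Runs that are not typical have total probability at most $3\varepsilon$. By averaging, some $G$ makes the left side of (2) at most $11\varepsilon$. Hence $3p\le2+12\varepsilon$, and the theorem follows. $\square$

One might expect that iterating this argument lowers the bound to $1/2$. Our second main result shows that it does not. With a random measure, a damaged run can be restored before the informant is likely to hit a case that harms the converged runs.

**Theorem 6.** *Let $\mathcal C$ be an indexable class with an enumeration $(L_j)_{j\in\mathbb N}$ for which membership, finiteness, and co-finiteness are uniformly decidable. For every $p<2/3$, some effective probabilistic learner learns $\mathcal C$ with probability $p$.*

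*Proof.* We may assume $\mathcal C_{fc}\subseteq\mathcal C$, so that every segment is consistent with some $L_j$. Fix a rational $\varepsilon\in(0,1)$ with $\frac23(1-\varepsilon)\ge p$. We construct a random measure and three collectors using it. On each informant, at least two of them will succeed with probability at least $1-\varepsilon$. The learner simulates all three and outputs the case bases of one, chosen uniformly at the start. Repeated occurrences of a string are ignored.

**The measure.** Let $(R_k)_{k\in\mathbb N}$ be a uniformly decidable list in which we can effectively locate every $L_j^d$, and every co-finite set given by its complement. Each string $w$ receives, all independently,

- a *level* $\ell(w)\ge1$, taking the value $\ell$ with probability $2^{-\ell}$,
- an index $k(w)\ge0$, taking the value $k$ with probability $2^{-k-1}$, and
- fair bits $c_0(w),c_1(w),\dots$, called its *colors*.

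We say that $w$ *covers* $u$ if $u\in R_{k(w)}$ and $c_i(u)\ne c_i(w)$ for all $i<\ell(w)$. Define
$$\sigma(w,u)=\begin{cases}1,&\text{if }u=w,\\ \frac{\ell(w)}{\ell(w)+1},&\text{if }w\text{ covers }u,\\ 0,&\text{otherwise.}\end{cases}$$
Stored strings are classified correctly. An unstored string gets label $d$ if some stored $d$-case covers it at a higher level than any stored $(1-d)$-case does. Storing a case affects only its own string and the strings it covers.

The *shape* of $w$ is $(\ell(w),k(w),c_0(w)\cdots c_{\ell(w)-1}(w))$. Each shape has a known positive probability. A *coat* of $R_k$ at level $\ell$ is a set of $2^\ell$ strings, one for each shape $(\ell,k,s)$. Its members together cover exactly $R_k$. To *paint* $R_k$ with label $d$ at level $\ell$ means to store arriving $d$-cases of the missing shapes until a coat is complete. A level is *new* if it exceeds the levels of all strings presented so far.

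Fix an informant for some $L\in\mathcal C$. The following two facts hold with probability one, and we assume them. First, for every segment there is an $i$ such that $c_i(w)=d$ for all its cases $(w,d)$. Second, if $L^d$ is infinite, it contains infinitely many strings of every shape. In that event, waiting for a coat of $d$-cases always comes to an end.

**Steady collectors.** *Rule $i$* stores $(w,d)$ if and only if $c_i(w)\ne d$. By the definition of covering:

$(\ddagger)$ A $d$-case stored by rule $i$ has level at most $i$ or covers only strings $u$ with $c_i(u)=d$.

A collector is *steady for $i$* if it satisfies the following conditions.

- (S1) Every presented but unstored string $u$ has label $c_i(u)$.
- (S2) Every string $u$ is covered by a stored case with label $c_i(u)$ whose level exceeds $i$ and the levels of all stored cases of the opposite label that cover $u$.

A steady collector is correct on all data presented. By $(\ddagger)$, it remains steady under rule $i$, whatever cases arrive.

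**The protocol.** Learning proceeds in phases. Each phase starts in a *normal state*, in which the three collectors have the roles $A_0$, $A_1$, and *reserve*. Here $A_d$ is $d$-safe. The reserve is correct on all data and has a rule that keeps it so on every continuation. The initial state is normal, the reserve's rule being to store everything.

A phase may be *aborted* by a case $(w,b)$. Then $A_b$ stores this case, $A_{1-b}$ does not, and the reserve follows its rule. This turns a normal state into a normal state.

At the start of a phase, determine the least $j$ such that $L_j$ is consistent with the data. There are two types of phases.

*Type I. Both $L_j^0$ and $L_j^1$ are infinite.*

The reserve follows its rule. Each $A_d$ chooses a new level. It stores all arriving $d$-cases, and no others, until they include a coat of $L_j^d$ at that level. It then chooses a level that is new at that moment and paints $L_j^{1-d}$ with label $1-d$, storing nothing else. The first case contradicting $L_j$ aborts the phase.

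After its first coat, $A_d$ classifies all of $L_j^d$ as $d$. The second coat does not affect these strings. So the state is normal throughout, and after both coats the hypothesis of $A_d$ represents $L_j$.

*Type II. $L_j^e$ is finite, where $e\in\{0,1\}$.* Put $d=1-e$.

Choose an $i$ such that $c_i$ agrees with the labels of all strings presented so far, and choose a new level $\ell_0>i$. The phase begins with a *preparation*. In it, $A_d$ stores all arriving $d$-cases until they include a coat of $\mathbb N$ at level $\ell_0$. The reserve follows its rule, and $A_e$ stores nothing. The state remains normal. Any $e$-case during the preparation aborts the phase.

A completed preparation is followed by an *episode*. Suppose it is the $t$-th episode overall, $t\ge1$, and put $\eta=\varepsilon2^{-t-1}$. Compute, in this order,

1. a new level $\ell_1$,
2. a number $N$ such that $N$ strings with independently drawn attributes include a coat of $\mathbb N$ at level $\ell_1$ with probability at least $1-\eta$, and
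3. a level $\ell_2\ge\ell_1$ such that $N$ such strings all have level below $\ell_2$ with probability at least $1-\eta$.

A collector *finishes* as follows. It takes the complement $R$ of the set of strings presented with label $e$ up to the moment when it starts finishing. From then on it stores all $e$-cases and paints $R$ with label $d$ at level $\ell_2$, storing nothing else.

During the episode, $A_d$ follows rule $i$, and $A_e$ finishes. The reserve follows its own rule until $A_e$ has completed its coat, and then starts finishing as well.

The episode, and with it the phase, ends after its $N$-th $e$-case. Then $A_d$ becomes the reserve, with rule $i$. If $A_e$ has completed its coat, it takes the role $A_d$, and the old reserve takes the role $A_e$. Otherwise $A_e$ keeps its role, and the old reserve takes the role $A_d$.

Call an episode *lucky* if all its $e$-cases have level below $\ell_2$ and, should there be $N$ of them, they include a coat of $\mathbb N$ at level $\ell_1$.

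**Claim 1.** With probability at least $1-\varepsilon$, all episodes are lucky.

All decisions up to the start of the $t$-th episode, including its parameters, depend only on the attributes of the strings already presented. The informant is fixed. So these decisions determine which strings form the $e$-cases of the episode. These strings are distinct and have not yet been presented, and their attributes are independent of the past. Hence the probability that the $t$-th episode exists and is unlucky is at most $2\eta=\varepsilon2^{-t}$. Summing over $t$ proves the claim.

**Claim 2.** Let a Type II phase start in a normal state and have a lucky episode. A finishing collector is always $e$-safe. Once its coat is complete, it assigns label $e$ exactly to the strings presented with label $e$. If the episode ends, the resulting state is normal.

A finishing collector is $e$-safe when it starts. Its coat covers no earlier $e$-case, and it stores all later ones. So it remains $e$-safe. All its stored $e$-cases have level below $\ell_2$. Therefore its complete coat gives label $d$ to every string not presented with label $e$.

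Suppose the episode ends. If $A_e$ has completed its coat, it is correct on all data, and the old reserve is $e$-safe. Otherwise the old reserve is correct on all data, and $A_e$ is $e$-safe. In both cases the new holders of the roles $A_0$ and $A_1$ are as required.

It remains to show that the old $A_d$ is steady for $i$. Condition (S1) holds for strings preceding the phase by the choice of $i$. The strings of the preparation were all stored. For the strings of the episode, (S1) follows from rule $i$.

For (S2), first let $c_i(u)=d$. The coat from the preparation covers $u$ at level $\ell_0>i$. A stored $e$-case covering $u$ either precedes the phase or, by $(\ddagger)$, has level at most $i$. Either way its level is below $\ell_0$.

Now let $c_i(u)=e$. As the episode is lucky, one of its $e$-cases $(w,e)$ covers $u$ at level $\ell_1>i$. Then $c_i(w)\ne e$, and so rule $i$ has stored it. A stored $d$-case covering $u$ either precedes the episode or, by $(\ddagger)$, has level at most $i$. Either way its level is below $\ell_1$. This proves Claim 2.

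**Claim 3.** If all episodes are lucky, at least two collectors succeed.

By induction, every phase starts in a normal state. Suppose there were infinitely many phases. Then one would start after $j$ has stabilized on an index of $L$ and, if $L^0$ or $L^1$ is finite, after that set has been presented completely. Such a phase never ends, a contradiction. So there is a last phase, which never ends.

If it is of Type I, then $L_j=L$, all coats are completed, and $A_0$ and $A_1$ succeed. If it is of Type II, then $L^e$ is finite and $L^d$ is infinite. The preparation is completed, and so are the coats of $A_e$ and of the reserve. By Claim 2, both converge to case bases representing $L$.

By Claims 1 and 3, the learner succeeds with probability at least $\frac23(1-\varepsilon)\ge p$. The attributes of a string can be computed from its own part of the coin tape, and this computation and the search for $i$ halt with probability one. The type of a phase is decidable by assumption. Hence the learner is effective. $\square$

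Decidability of finiteness and co-finiteness was used only to determine the type of a phase. If the collectors need not be effective, the same proof applies to every indexable class.

## 5 Application: Regular Languages and CDLs

A **containment decision list** (CDL) is a finite list of labeled strings ending with the empty string. It gives a string the label of the first list entry that occurs in it as a substring. The languages accepted by CDLs are regular and include all finite and co-finite languages (cf. [GJLS97], Section 6). Corollaries 8 and 10 of [GJLS97] state that neither the regular languages nor the CDL languages are learnable by collecting cases under a fixed measure. We can now replace these statements by exact bounds.

**Corollary 7.** *Let $\mathcal C$ be a class of non-empty regular languages containing $\mathcal C_{fc}$, for instance the class of all non-empty regular languages or of all non-empty CDL languages.*

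1. *$\mathcal C$ is learnable with probability $p$ by a learner with a fixed measure if and only if $p\le1/2$.*
2. *With a random measure, $\mathcal C$ is learnable with every probability $p<2/3$ and with no probability $p>2/3$.*

*Both statements hold whether or not learners are required to be effective.*

*Proof.* Membership, emptiness, finiteness, and co-finiteness are decidable for finite automata. Hence Theorems 3 and 6 apply to the class of all non-empty regular languages, and the resulting learners also learn $\mathcal C$. The negative statements are Theorems 4 and 5. $\square$

## 6 Conclusions

We have measured how far a learner that collects cases and never changes its similarity measure is from identifying the regular languages. If the informant may depend on the measure, a single coin toss is optimal. If the measure is random and independent of the informant, the success probability can be raised from $1/2$ to any value below $2/3$, but not beyond $2/3$. The gain comes entirely from this independence: by Theorem 4, each individual measure drawn in Theorem 6 allows at most $1/2$ once it is fixed.

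Three questions remain open. We do not know whether probability exactly $2/3$ is attained. We do not know whether Theorem 6 holds with effective learners for all indexable classes. Finally, our random measure uses infinitely many random bits. For a learner that draws its measure from a finite list, our results only place the optimal probability between $1/2$ and $2/3$.
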